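\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Linear Convergence of Graph-Aware Diffusion\\ via a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
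Decentralized Global Navigation Satellite System (GNSS) networks can recover a centralized estimate by gradient tracking, but the analysis is complicated when mixing contracts only over a whole period of the communication schedule. Zheng, Liu, and Al-Naffouri obtained a linear rate for their GraT-Diff scheme from a third-order eigenvalue expansion controlled by contour integrals. We give an elementary proof of their theorem. After the three errors of the scheme are rescaled, their maximum is bounded by a geometric sequence through one induction on the iteration number. The proof rests on the triangle inequality and uses no comparison matrix, small-gain theorem, or time-varying norm. It keeps the original assumptions and rate, admits a larger range of stepsizes, and makes the prefactor explicit.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section*{Introduction}

Precise satellite positioning depends on clock and bias corrections estimated by a network of receivers. The \textbf{\texttt{GraT-Diff}} scheme of Zheng, Liu, and Al-Naffouri~\cite{zheng} computes them without a processing center, by running gradient tracking (GT)~\cite{next} over a periodic schedule of mixing matrices. Their convergence theorem~\cite[Supplementary Information, Theorem~2]{zheng} gives a linear rate under an explicit stepsize bound. Any proof of it must handle two features of the application. An individual mixing step need not reduce disagreement, and every local Hessian may be singular, because a receiver sees only part of the constellation.

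Linear convergence of GT has been studied for about a decade. Qu and Li bounded the disagreement, tracking, and optimality errors by a $3\times3$ linear system and estimated its spectral radius~\cite{quli}. However, their argument needs contraction at every step. Nedi\'c, Olshevsky, and Shi allowed contraction over windows by applying a small-gain theorem to exponentially weighted maxima~\cite{nos}. Their result assumes that some local loss is strongly convex, and its stepsize bound shrinks with the number of nodes. Nguyen, Jiang, Ying, and Uribe treated periodic schedules that average exactly~\cite{nguyen}. Fainman and Vlaski passed to approximate averaging by following the largest error in each period, but their guarantee requires symmetric matrices and a contraction factor of at most $3/4$~\cite{fainman}. Zheng et al.\ also use period maxima, without these restrictions. The maxima of the current period then appear on both sides of a matrix inequality, which they resolve by eigenvalue perturbation theory~\cite{zheng}.

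More recently, Alghunaim constructed a time-varying quadratic norm in which each mixing step contracts, and obtained a one-step Lyapunov inequality~\cite{alghunaim}. This is the simplest earlier analysis of the same recursion that we know, and it also allows gradient noise. It takes every local loss to be strongly convex, however, so as stated it does not cover the theorem of~\cite{zheng}. Song, Huang, and Pu developed a window-based Lyapunov analysis for random graphs, aimed at sublinear rates for nonconvex losses~\cite{song}. In each of the linear-rate analyses above, the basic error estimates are followed by a separate argument that resolves their coupling.

In this paper, we choose the scale of each error so that this second stage becomes a three-line induction. The ingredients are known. The one-step estimates are those of Qu and Li~\cite{quli}, the window estimate and the geometric weighting in time come from~\cite{nos}, and both kinds of estimate also appear in~\cite{zheng}. Weighted maxima are a standard tool for asynchronous iterations~\cite{bt} and interconnected systems~\cite{drw}, and induction over a delay window is used in~\cite{faj}. Our argument can be read as a small-gain argument in which all gains have been normalized in advance. Every estimate that it uses is proved below.

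We make two contributions:
\begin{itemize}
\item We show that one weighted maximum of the three errors decays geometrically, under a single stepsize inequality (\textbf{Theorem}~\ref{thm:main}).
\item We deduce the theorem of~\cite{zheng} on its entire stepsize range, with its stated rate and an explicit prefactor (\textbf{Theorem}~\ref{thm:source}).
\end{itemize}

The \textbf{Results} section explains the argument and compares it with earlier ones, and the \textbf{Discussion} section describes its limits. The \textbf{Methods} section contains the assumptions, two lemmas, and the proofs of both theorems. The lemmas are proved in \textbf{Notes S1} and \textbf{S2}.

\section*{Results}

\subsection*{The Overall Argument}

Consider $R$ receivers with stepsize $\mu$, smoothness constant $L$, global strong convexity constant $m$, and condition number $Q=L/m$. Suppose that a period of $\tau$ mixing steps contracts disagreement by $\epsilon_\tau<1$. Write $\cC^k$ for the network disagreement, $\cT^k$ for the tracking disagreement, and $\bs^k$ for the error of the network average (see \textbf{Methods} for definitions). Set
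\begin{equation}\label{eq:param}
\omega=L\mu,\qquad \gamma=1-\epsilon_\tau,\qquad b=\frac{4\tau}{\gamma},\qquad q=1-\frac{m\mu}{2}.
\end{equation}
The proof follows the single quantity
\begin{equation}\label{eq:e}
e_k=\max\Big\{\|\cC^k\|,\ \ b\mu\|\cT^k\|,\ \ \frac{\sqrt R}{2Q}\|\bs^k\|\Big\}.
\end{equation}
One iteration brings the third entry to at most $qe_k$. The vectors in the first two entries evolve by pure mixing, up to a disturbance of size $e_k/b$ per iteration. Over a window that contains a full period and has at most $2\tau$ steps, these entries therefore fall to at most $\epsilon_\tau+2\tau/b=(1+\epsilon_\tau)/2$ times the largest $e_j$ in the window. This factor is at most $q^{2\tau}$, so a bound $e_j\le Mq^j$ that holds during the first period holds at all later times.

\subsection*{Structural Advantages over Existing Analyses}

The only restriction on the stepsize is
\begin{equation}\label{eq:step}
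\omega+Q\omega^2\ \le\ \frac{1}{3b^2}=\frac{\gamma^2}{48\tau^2}.
\end{equation}
Table~\ref{tab} compares the argument with the two earlier linear-rate analyses of the same recursion discussed above. Since the induction advances one iteration at a time, its bounds involve only earlier errors, and the implicit matrix inequality of~\cite{zheng} never arises. In contrast to~\cite{alghunaim}, there is no change of coordinates and no norm to construct. The errors are also never squared, so there are no cross terms to absorb.

\begin{table}[ht]
\caption{Linear-rate analyses of the recursion \eqref{eq:alg}. In the last column, $Q$ is computed from the strong convexity constant of the local losses.}
\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
Analysis & Ours & Zheng et al.~\cite{zheng} & Alghunaim~\cite{alghunaim}\\
\midrule
Coupling resolved by & induction & eigenvalue perturbation & time-varying Lyapunov function\\
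Singular local Hessians & Y & Y & N\\
Gradient noise & N & N & Y\\
Order of admissible $L\mu$ &
$\min\Big\{\dfrac{\gamma^2}{\tau^2},\dfrac{\gamma}{\tau\sqrt Q}\Big\}$ &
$\dfrac{\gamma^3}{\tau^{5/2}\sqrt Q}$ &
$\dfrac{\gamma^2}{\tau^2\sqrt Q}$\\
\bottomrule
\end{tabular}
\end{table}

\section*{Discussion}

We have proved the convergence theorem for \textbf{\texttt{GraT-Diff}} from two elementary lemmas and one induction. The stepsize range grows as a by-product. For the schedule in~\cite{zheng}, which has $\tau=15$ and $\epsilon_\tau=0.68$, the original upper bound on $\omega$ is about $4.6\times10^{-10}/\sqrt Q$, whereas the right side of \eqref{eq:step} is about $9.5\times10^{-6}$.

Condition \eqref{eq:step} is still a worst-case bound. We do not claim that it is sharp, or that it covers the stepsizes used in simulations. Our analysis also assumes exact gradients and synchronous updates. With noisy gradients, the triangle inequality discards the cancellation between independent errors, and the mean-square methods of~\cite{fainman,alghunaim,song} are the appropriate tools. Bounded communication delays are a natural direction for further work, since the induction already looks back over a window.

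\section*{Methods}

\subsection*{Notation and Conventions}

The symbol $\|\cdot\|$ is the Euclidean norm on vectors and the spectral norm on matrices. Receiver $r\in\{1,\dots,R\}$ holds a loss $f_r$ on $\mathbb R^d$, an estimate $\bz_r^k$, and a tracker $\bg_r^k$. The vectors $\cZ^k$, $G^k$, and $\nabla\cF^k$ in $\mathbb R^{Rd}$ stack the $\bz_r^k$, the $\bg_r^k$, and the $\nabla f_r(\bz_r^k)$, respectively. A bar denotes the average over receivers. With $\cW^k=\bW^{(k\bmod\tau)}\otimes\bI_d$ and $\mu>0$, the \textbf{\texttt{GraT-Diff}} recursion is
\begin{equation}\label{eq:alg}
\cZ^{k+1}=\cW^k(\cZ^k-\mu G^k),\qquad
G^{k+1}=\cW^kG^k+\nabla\cF^{k+1}-\nabla\cF^k,
\end{equation}
where $\cZ^0$ is arbitrary and $G^0=\nabla\cF^0$.

Let $\bz^\star$ minimize $F=\frac1R\sum_rf_r$. The orthogonal projectors $\cJ=\frac1R\one\one^\top\otimes\bI_d$ and $\cJ_\perp=\bI-\cJ$ give the errors
\[
\cC^k=\cJ_\perp\cZ^k,\qquad \cT^k=\cJ_\perp G^k,\qquad \bs^k=\bar\bz^k-\bz^\star .
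\]
The maxima of $\|\cC^k\|$, $\|\cT^k\|$, and $\|\bs^k\|$ over the period $\cI_i=\{i\tau,\dots,(i+1)\tau-1\}$ are denoted by $C_i$, $T_i$, and $S_i$. We keep the notation \eqref{eq:param} and \eqref{eq:e}.

\subsection*{Necessary Assumptions}

We work in the setting of~\cite{zheng}, where eliminating the receiver states leaves quadratic losses in the satellite parameters.

\begin{assumption}[Strong convexity and smoothness]\label{as:f}
Each $f_r$ is quadratic, with Hessian $\mathbf 0\preceq\bH_r\preceq L\bI_d$. The average $\bH=\frac1R\sum_r\bH_r$ satisfies $\bH\succeq m\bI_d$ for some $m>0$. In particular, $Q=L/m\ge1$.
\end{assumption}

\begin{assumption}[Block contraction]\label{as:w}
The matrices $\bW^{(0)},\dots,\bW^{(\tau-1)}$ are doubly stochastic, and
$\epsilon_\tau=\|\bW^{(\tau-1)}\cdots\bW^{(0)}-\frac1R\one\one^\top\|<1$.
\end{assumption}

As in~\cite[Eq.~(5)]{zheng}, the mixing matrices have nonnegative entries. Hence $\|\bW^{(l)}\|^2\le\|\bW^{(l)}\|_1\|\bW^{(l)}\|_\infty=1$, and
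\begin{equation}\label{eq:W}
\|\cW^k\|\le1,\qquad \cW^k\cJ=\cJ\cW^k=\cJ .
\end{equation}

\subsection*{Error Recursion and Lemmas}

The first lemma concerns the network alone. It bounds a sequence with zero average by its departures from pure mixing.

\begin{lemma}[Window bound]\label{lem:window}
Let Assumption~\ref{as:w} hold, and let $\cX^0,\cX^1,\ldots\in\mathbb R^{Rd}$ satisfy $\cJ\cX^j=\mathbf 0$. If $p\ge0$ is a multiple of $\tau$ and $k\ge p+\tau$, then
\begin{equation}\label{eq:window}
\|\cX^k\|\le\epsilon_\tau\|\cX^p\|+\sum_{j=p}^{k-1}\|\cX^{j+1}-\cW^j\cX^j\| .
\end{equation}
\end{lemma}
\begin{proof}
Given in Note S1.
\end{proof}

The second lemma concerns a single iteration. It shows that the weights in \eqref{eq:e} give the two disagreements the same bound.

\begin{lemma}[One-step bounds]\label{lem:step}
Under Assumptions~\ref{as:f}--\ref{as:w} and condition \eqref{eq:step}, for every $k\ge0$,
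\begin{align}
\frac{\sqrt R}{2Q}\|\bs^{k+1}\|&\le q\,e_k,\label{eq:s}\\
\|\cX^{k+1}-\cW^k\cX^k\|&\le\frac{e_k}{b}
\qquad\text{for both }\cX=\cC\text{ and }\cX=b\mu\cT.\label{eq:x}
\end{align}
\end{lemma}
\begin{proof}
Given in Note S2.
\end{proof}

\subsection*{Convergence Results}

\begin{theorem}[Geometric decay of the weighted maximum]\label{thm:main}
Under Assumptions~\ref{as:f}--\ref{as:w} and condition \eqref{eq:step},
\[
e_k\le Mq^k\quad\text{for all }k\ge0,\qquad\text{where }M=\max_{0\le j<\tau}q^{-j}e_j .
\]
\end{theorem}

\begin{proof}
Condition \eqref{eq:step} gives $m\mu\le\omega\le1/b$. Thus $0<q<1$, and by Bernoulli's inequality
\begin{equation}\label{eq:q}
q^{2\tau}\ge1-\tau m\mu\ge1-\frac{2\tau}{b}=\frac{1+\epsilon_\tau}{2}=\epsilon_\tau+\frac{2\tau}{b}.
\end{equation}
The claim holds for $k<\tau$ by the choice of $M$. Let $k\ge\tau$, and assume it for all earlier iterations. By \eqref{eq:s}, the third entry of $e_k$ is at most $qe_{k-1}\le Mq^k$. For the other two entries, let $p$ be the multiple of $\tau$ with $\tau\le k-p<2\tau$. Since $e_j\le Mq^p$ for $p\le j<k$, the bounds \eqref{eq:window}, \eqref{eq:x}, and \eqref{eq:q} give, for both $\cX=\cC$ and $\cX=b\mu\cT$,
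\[
\|\cX^k\|\le\epsilon_\tau e_p+\frac1b\sum_{j=p}^{k-1}e_j
\le\Big(\epsilon_\tau+\frac{2\tau}{b}\Big)Mq^p\le Mq^{p+2\tau}\le Mq^k.\qedhere
\]
\end{proof}

It remains to check that Theorem~\ref{thm:main} contains the statement in~\cite{zheng}. That statement involves the following constants, which we need only for this comparison:
\begin{gather*}
c_1=2-\frac1\tau,\qquad c_2=4\tau(\tau-1),\qquad c_3=1+\epsilon_\tau,\qquad c_4=2\tau+1,\qquad a=c_2c_3+\tau c_4,\\
c_{\mathcal P}=2+\frac{4(1+\epsilon_\tau)}{\gamma},\qquad
c_{\mathcal S}=\frac{4c_{\mathcal P}}{\gamma},\qquad
c_{\mathcal H'}=2c_1a\Big(\frac2\gamma+\frac{4(1+\epsilon_\tau)}{\gamma^2}\Big),\\
K_3=c_{\mathcal P}\Big(19c_1c_2^2a+60c_{\mathcal S}c_1^2c_2a^2+48c_{\mathcal S}^2(1+c_{\mathcal P})c_1^3a^3\Big).
\end{gather*}

\begin{theorem}[Linear convergence of \textbf{\texttt{GraT-Diff}}; Theorem 2 of \cite{zheng}]\label{thm:source}
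Suppose that Assumptions~\ref{as:f}--\ref{as:w} hold and that
\begin{equation}\label{eq:old}
0<\mu\le\min\bigg\{\frac1{\tau m},\ \frac1{4c_2L},\ \frac1{2c_{\mathcal H'}L},\ \frac1L\sqrt{\frac{3\tau}{2QK_3}}\bigg\},
\end{equation}
where the second entry is $+\infty$ if $\tau=1$. Then there is $\varrho>0$ such that
\begin{equation}\label{eq:block}
C_i+T_i+S_i\le\varrho\Big(1-\frac{m\tau}{4}\mu\Big)^i(C_0+T_0+S_0)\qquad\text{for all }i\ge0.
\end{equation}
Hence $\cC^k$, $\cT^k$, and $\bs^k$ tend to zero, and $\cZ^k\to\one\otimes\bz^\star$ linearly. Moreover, \eqref{eq:old} may be replaced by the weaker condition \eqref{eq:step}, and one may take $\varrho=6w_+/w_-$, where $w_+$ and $w_-$ are the largest and smallest of the weights $1$, $b\mu$, and $\sqrt R/(2Q)$.
\end{theorem}

\begin{proof}
We have $c_1\ge1$, $c_{\mathcal P}\ge1$, $c_{\mathcal S}\ge1/\gamma$, and $a\ge6\tau^2-3\tau\ge3\tau^2$. Therefore
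\[
c_{\mathcal H'}=\frac{2c_1a(6+2\epsilon_\tau)}{\gamma^2}\ge\frac{36\tau^2}{\gamma^2},
\qquad
K_3\ge48c_{\mathcal S}^2a^3\ge\frac{216\tau^3}{\gamma^2}.
\]
The last two entries of \eqref{eq:old} now imply \eqref{eq:step}:
\[
\omega+Q\omega^2\le\frac1{2c_{\mathcal H'}}+\frac{3\tau}{2K_3}
\le\Big(\frac1{72}+\frac1{144}\Big)\frac{\gamma^2}{\tau^2}=\frac{\gamma^2}{48\tau^2}.
\]
Under \eqref{eq:step}, Theorem~\ref{thm:main} bounds each of $C_i$, $T_i$, and $S_i$ by $Mq^{i\tau}/w_-$. By \eqref{eq:q} we have $q^{-\tau}\le2$, so $M\le2w_+(C_0+T_0+S_0)$. Also $x=m\tau\mu/2$ lies in $[0,1]$, so $q^\tau\le\exp(-x)\le1-x/2$. Together these give \eqref{eq:block}. Convergence of $\cZ^k$ follows from $\cZ^k-\one\otimes\bz^\star=\cC^k+\one\otimes\bs^k$.
\end{proof}

\begin{remark}[Choice of weights and schedules]
Each weight in \eqref{eq:e} gives up half of an available contraction. The factor $\sqrt R/(2Q)$ lets disagreement consume half of the descent $m\mu$, and the factor $b\mu$ lets the tracker consume half of the gap $\gamma$ over $2\tau$ steps. Condition \eqref{eq:step} ensures that the change in the gradients costs the tracker no more than that. Periodicity is inessential: the same proof applies to any sequence of doubly stochastic matrices whose product over each $\cI_i$ lies within $\epsilon_\tau$ of $\frac1R\one\one^\top$.
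\end{remark}

\section*{Note S1: Proof of Lemma~\ref{lem:window}}

Telescoping, with an empty product read as the identity, gives
\[
\cX^k=\cW^{k-1}\cdots\cW^p\cX^p+\sum_{j=p}^{k-1}\cW^{k-1}\cdots\cW^{j+1}\big(\cX^{j+1}-\cW^j\cX^j\big).
\]
The first $\tau$ matrices applied to $\cX^p$ form a full period. Since $\cJ\cX^p=\mathbf 0$, they map it to $(\cW^{p+\tau-1}\cdots\cW^p-\cJ)\cX^p$, whose norm is at most $\epsilon_\tau\|\cX^p\|$. Every other matrix has norm at most one by \eqref{eq:W}, so the triangle inequality gives \eqref{eq:window}.\hfill$\square$

\section*{Note S2: Proof of Lemma~\ref{lem:step}}

Averaging \eqref{eq:alg} over the receivers and using $G^0=\nabla\cF^0$ gives $\bs^{k+1}=\bs^k-\mu\bar\bg^k$ and
\[
\bar\bg^k=\frac1R\sum_r\nabla f_r(\bz_r^k)=\bH\bs^k+\Delta^k,
\qquad\text{where }\Delta^k=\frac1R\sum_r\bH_r(\bz_r^k-\bar\bz^k).
\]
By the Cauchy--Schwarz inequality, $\sqrt R\|\Delta^k\|\le L\|\cC^k\|\le Le_k$. Condition \eqref{eq:step} implies $\omega\le1$, so $\|\bI_d-\mu\bH\|\le1-m\mu$. This proves \eqref{eq:s}:
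\[
\frac{\sqrt R}{2Q}\|\bs^{k+1}\|\le(1-m\mu)e_k+\frac{\mu L}{2Q}e_k=q\,e_k .
\]

Next apply $\cJ_\perp$ to \eqref{eq:alg}. It commutes with $\cW^k$ by \eqref{eq:W}, so
\[
\cC^{k+1}-\cW^k\cC^k=-\mu\cW^k\cT^k,\qquad
\cT^{k+1}-\cW^k\cT^k=\cJ_\perp(\nabla\cF^{k+1}-\nabla\cF^k).
\]
The first vector has norm at most $\mu\|\cT^k\|\le e_k/b$, which is \eqref{eq:x} for $\cC$. The second has norm at most $L\|\cZ^{k+1}-\cZ^k\|$. Since $G^k=\cT^k+\one\otimes\bar\bg^k$, we have
\[
\cZ^{k+1}-\cZ^k=(\cW^k-\bI)\cC^k-\mu\cW^k\cT^k-\mu\,\one\otimes\bH\bs^k-\mu\,\one\otimes\Delta^k .
\]
Bounding the four terms in order, and using $b\ge1$ and $Q\ge1$, we obtain
\[
\|\cZ^{k+1}-\cZ^k\|\le\Big(2+\frac1b+2Q\omega+\omega\Big)e_k\le3(1+Q\omega)e_k .
\]
By \eqref{eq:step}, it follows that $b\mu\|\cT^{k+1}-\cW^k\cT^k\|\le3b\,\omega(1+Q\omega)e_k\le e_k/b$, which is \eqref{eq:x} for $b\mu\cT$.\hfill$\square$

\end{document}
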